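# The Optimal Rate of Perfect Tracking by Memoryless Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yilmaz, Diagne and Krstic track a moving optimum perfectly with an extremum seeking (ES) law that has no internal state. For a growing function $\phi(t)$, its update rate is of order $\phi^p$ with $1/2<p\le1$, its output gain is $\phi^2$, and its error bound is $1/\phi$. We determine the best error exponent that these resources allow, for every $p\ge0$ and in every dimension. We admit all memoryless laws whose waveform, like the cosine, is bounded together with a primitive and two derivatives. The costs are smooth and strongly convex, with bounded drift, and their minimum value has a bounded second derivative. The supremal exponent is $(2+2p)/3$ for $p\le1/2$, $2p$ for $1/2\le p\le2/3$, and $1+p/2$ for $p\ge2/3$. The lower bound on the error comes from velocity averaging and holds on noise-free quadratic costs with almost every sinusoidal offset. For $p=0$ and $p\ge2/3$, it needs only the corresponding amplitude and Lipschitz bounds on the law. The matching designs are semi-global: a cosine law for $p\ge1/2$ and a comb-shaped law for $p<1/2$. In particular, perfect tracking is possible at a bounded update rate, and an error of order $\varepsilon$ then requires a gain of order exactly $\varepsilon^{-3}$.

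## I. Introduction

Extremum seeking minimizes an unknown cost from real-time measurements of its value [3], [4]. When the optimum moves, designs with constant parameters follow it up to a residual error [6], [7], [8]. Yilmaz, Diagne and Krstic [1] remove this error by letting the parameters of the bounded ES law of [5] grow:

$$\dot\theta=\phi^p(t)\sum_{i=1}^n\sqrt{\alpha_i\omega_i}\,e_i\cos\big(\omega_i\eta(t)+k_i\phi^2(t)y\big),\qquad \dot\eta\propto\phi^2. \tag{1}$$

Here $y$ is the measured cost and $\phi$ grows polynomially or exponentially. They obtain the error rate $1/\phi$ for $1/2<p\le1$. Their journal paper [2] treats flat minima, diverging optima and prescribed-time convergence. Both papers give sufficient conditions, and [1] notes that other parameter choices are possible. This leaves open how small the error can be for a given update rate and gain, and what the threshold $p=1/2$ means.

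Minimax bounds for non-stationary zeroth-order optimization, such as [13], concern noisy samples and arbitrary algorithms. They do not address a noise-free loop limited by its amplitude, its gain and its lack of memory. We know of no earlier lower bound for this setting.

In this paper, we compare (1) with all laws $\dot\theta=\phi^p\,\Phi(t,\phi^2y)$ whose waveform $\Phi(t,\cdot)$ is bounded together with a primitive and two derivatives. The dependence of $\Phi$ on time is arbitrary. We use the costs of [1] and add a bound on the second derivative of the minimum value, as in [2]. We prove that the supremum of the exponents $\gamma$ for which an error $O(\phi^{-\gamma})$ can be guaranteed is

$$\gamma^*(p)=\begin{cases}(2+2p)/3,&0\le p\le 1/2,\\ 2p,&1/2\le p\le 2/3,\\ 1+p/2,&p\ge 2/3.\end{cases} \tag{2}$$

Three conclusions follow for this class of laws and costs.

- The threshold of [1] is exact: the rate $1/\phi$ is attainable if and only if $p\ge1/2$.
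- Above the threshold, the optimal exponent exceeds 1. Suitably tuned, (1) attains it for $p\le2/3$. A faster chirp attains it for $p>2/3$.
- Below the threshold, perfect tracking remains possible, even for $p=0$. Our optimal design there locks the output to moving lines and does not rely on averaging.

The lower bound adapts the Fourier proof of the velocity averaging lemma [14] and the dyadic construction of Young integrals [15]. Combining an averaging estimate with Young integration is an idea from regularization by noise [16]. Trapping the output with a descending reference is the idea of sliding-mode ES [9], [10], which has multivariable versions [11], [12]. Our design must run lines of many slopes at once, because a memoryless law cannot estimate how fast the minimum value drifts.

Section II states two estimates and Section III formulates the problem. Section IV proves the lower bound, and Sections V and VI give the designs. An example and conclusions follow in Sections VII and VIII.

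*Notation:* $e_i$ is the $i$th unit vector. For an interval $I$, $|I|$ is its length, $t_I$ its left endpoint, and $\Delta_Ix$ the increment of $x$ over it. The constant $C$ may change from line to line and never depends on time.

## II. Preliminaries

Fix a window $W=[2\pi\nu,2\pi\nu+1]$ with $\nu\in\mathbb N$, a bounded square $\mathcal B\subset\mathbb R^2$, and numbers $U>0$, $k\ge1$, $0<\bar z\le1$. Let $f=\partial_yH$, where $H:W\times\mathbb R\to\mathbb R^n$ is measurable in $t$, is $C^3$ in $y$, and satisfies

$$|\partial_y^jH|\le Uk^{j-1},\qquad j=0,1,2,3. \tag{3}$$

Let $\mathcal D_j$ be the partition of $W$ into $2^j$ equal intervals. Define

$$A_I(c,a)=\int_If(t,c+a\sin t)\,dt,$$

$$m_I(c,a)=\sup_{0\le z\le\bar z}\big(|A_I|+k^{-1}|\partial_cA_I|\big)(c+z,a),\qquad \mu_j^2=\sum_{I\in\mathcal D_j}m_I^2.$$

The first lemma says that $f$ cannot resonate with many values of $a$ at once.

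**Lemma 1.** *For every $j\ge0$, $\ \|\mu_j\|_{L^2(\mathcal B)}^2\le CU^2(\bar z+1/k)$, where $C$ depends only on $\mathcal B$.*

The second lemma passes from sinusoids to perturbed sinusoids. For a Lipschitz function $z:W\to[0,\bar z]$, put

$$E_I=\int_If\big(t,c+a\sin t+z(t)\big)dt-A_I\big(c+z(t_I),a\big),$$

$$d_I=\min\{1,k|\Delta_Iz|\},\qquad \delta_j^2=\sum_{I\in\mathcal D_j}d_I^2.$$

**Lemma 2.** *For $0\le j\le N$,*

$$\sum_{I\in\mathcal D_j}|E_I|\le2\sum_{i=1}^N\mu_i\delta_i+2^{-N}Uk\operatorname{Lip}(z).$$

Both lemmas are proved in the Appendix.

## III. Problem Statement

We measure $y(t)=J(\theta(t),t)$, where $J\in C^2(\mathbb R^n\times[0,\infty))$ has a minimizer $\theta^*(t)$ of class $C^1$. Write

$$y^*=J(\theta^*,t),\quad Z=J-y^*,\quad g=\nabla_\theta J,\quad\tilde\theta=\theta-\theta^*.$$

Along a solution, $z(t)=Z(\theta(t),t)$ is the excess cost. Fix positive constants $\kappa_1\le\kappa_2$, $M$, $\Lambda$ and $\rho$.

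**Assumption 1.** In the tube $|\tilde\theta|\le\rho$,

$$\tilde\theta^Tg\ge\kappa_1|\tilde\theta|^2,\qquad|\nabla_\theta^2J|\le\kappa_2,\qquad|\partial_tg|\le M,\qquad|\partial_tZ|\le\Lambda|g|.$$

**Assumption 2.** The functions $|\dot\theta^*|$, $|y^*|$, $|\dot y^*|$ and $|\ddot y^*|$ are bounded by $M$.

Denote this class of costs by $\mathcal J$. The constant $\Lambda$ bounds the speed of the level sets of $Z$. The other inequalities always allow $\Lambda=M/\kappa_1$. For a translating cost $J_0(\theta-\theta^*(t))+y^*(t)$, one can take $\Lambda=\sup|\dot\theta^*|$.

**Remark 1.** The assumptions of [1] yield all these bounds except the one on $\ddot y^*$. Some such bound is needed at a bounded update rate. Suppose a law produces a trajectory $\theta^0(t)\to0$ of bounded speed on the cost $|\theta|^2$. The cost $|\theta-e_1|^2+2\theta_1^0(t)-1$ gives the same output along $\theta^0$ and has a bounded Lipschitz minimum value. The law misses its minimizer.

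Let $r=\sqrt Z$, $c_-=\kappa_1\sqrt{2/\kappa_2}$ and $c_+=\kappa_2\sqrt{2/\kappa_1}$. In the tube, Assumption 1 gives

$$\sqrt{\kappa_1/2}\,|\tilde\theta|\le r\le\sqrt{\kappa_2/2}\,|\tilde\theta|,\qquad c_-r\le|g|\le c_+r. \tag{4}$$

Differentiating $r$ in the variables $(\tilde\theta,t)$ shows that any two points of the tube satisfy

$$|\Delta r|\le L(|\Delta\theta|+|\Delta t|),\qquad L=c_+(1+2M+\Lambda)/2. \tag{5}$$

The growth function $\phi\in C^2$ satisfies $\phi(0)=1$, $\phi\to\infty$, $0\le\dot\phi\le\lambda\phi$ and $|\ddot\phi|\le\lambda^2\phi$ for some $\lambda>0$. This covers both choices in [1].

**Definition 1.** A *memoryless law* is $\dot\theta=F(t,y)$, with $F$ measurable in $t$.

- It belongs to $\mathcal L_p$ if $|F|\le C\phi^p$ and $F(t,\cdot)$ is Lipschitz with constant $C\phi^{p+2}$.
- It belongs to $\mathcal O_p$ if $F=\partial_yH$, where $H$ is $C^3$ in $y$ and $|\partial_y^jH|\le C\phi^{p+2(j-1)}$ for $j=0,1,2,3$.

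Thus $\mathcal O_p\subset\mathcal L_p$ is the class described in Section I, and it contains (1). The power $\phi^2$ is only a normalization, since $\phi$ may be replaced by any positive power of itself.

A law *attains the exponent* $\gamma$ if $|\tilde\theta(t)|=O(\phi^{-\gamma}(t))$ for every $J\in\mathcal J$ and every initial condition with

$$|\tilde\theta(0)|\le\rho_0:=\tfrac14\rho\sqrt{\kappa_1/\kappa_2}.$$

The law may depend on $\phi$ and on the constants of $\mathcal J$, but not on $J$. Since $\rho$ is arbitrary, this notion is semi-global. Table I summarizes the results.

**Table I.** Lower bounds and matching designs in $\mathcal O_p$.

| Range | $\gamma^*$ | Lower bound holds in | Design | Exponent attained |
|---|---|---|---|---|
| $p=0$ | $2/3$ | $\mathcal L_p$ | comb | $\gamma^*$ |
| $0<p<1/2$ | $(2+2p)/3$ | $\mathcal O_p$ | comb | any given $\gamma<\gamma^*$ |
| $1/2\le p<2/3$ | $2p$ | $\mathcal O_p$ | cosine | $\gamma^*$ |
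| $p\ge2/3$ | $1+p/2$ | $\mathcal L_p$ | cosine | $\gamma^*$ |

## IV. Lower Bound on the Tracking Error

For $b>0$ and $(c,a)\in\mathbb R^2$, consider the two costs

$$J_\pm(\theta,t)=\frac{\kappa_1}2\,|\theta\mp b\sin(t)\,e_1|^2+c+a\sin t. \tag{6}$$

They belong to $\mathcal J$ when $b,|c|,|a|$ are small, and they satisfy all the assumptions of [1].

**Theorem 1.** *Fix $n\ge1$, $p\ge0$, $b>0$ and a memoryless law $F$. The following hold for almost every $(c,a)$, whatever the initial conditions.*

- *If $F\in\mathcal O_p$ and $\gamma>\gamma^*(p)$, then $J_+$ and $J_-$ are not both tracked with error $O(\phi^{-\gamma})$.*
- *If $F\in\mathcal L_p$ and either $p=0$ or $p\ge2/3$, then $J_+$ and $J_-$ are not both tracked with error $o(\phi^{-\gamma^*(p)})$.*

*Proof.* It suffices to consider $(c,a)$ in a bounded square $\mathcal B$. For $p=0$ and $p\ge2/3$, the second claim implies the first.

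**Step 1: Reduction to a window.** On $W=[2\pi\nu,2\pi\nu+1]$, the function $\phi$ is within a factor $e^\lambda$ of $\phi_\nu=\phi(2\pi\nu)$. Put $V=\phi_\nu^p$ and $k=\phi_\nu^2$. Suppose both errors are at most $\varepsilon$ on $W$, where $\varepsilon\to0$ as $\nu\to\infty$. The excess costs $z_\pm$ then take values in $[0,\bar z]$ with $\bar z=\kappa_1\varepsilon^2/2$. Each solution satisfies

$$|\Delta_Iz|\le C\varepsilon(|\Delta_I\theta|+|I|),\qquad\operatorname{Lip}(z)\le C\varepsilon V. \tag{7}$$

The two optima move apart, so

$$\int_W\big[F(t,c+a\sin t+z_+)-F(t,c+a\sin t+z_-)\big]dt=2b\sin(1)\,e_1+O(\varepsilon). \tag{8}$$

**Step 2: The range $p\ge2/3$.** The left side of (8) has norm at most $CVk\varepsilon^2$. This tends to zero if $\varepsilon=o(\phi_\nu^{-1-p/2})$, which contradicts (8).

**Step 3: The range $0<p<2/3$.** Here $\gamma^*=\max\{2p,(2+2p)/3\}$. Fix a rational $\gamma'\in(\gamma^*,\gamma)$ and let $\varepsilon=\phi_\nu^{-\gamma'}$. An error $O(\phi^{-\gamma})$ is at most $\varepsilon$ on $W$ for all large $\nu$.

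Apply Section II with $f=F$, $U=CV$ and $N=\lceil\log_2(kV^2)\rceil$. Set

$$X_\nu=Nk\varepsilon\sum_{j=1}^N\mu_j^2.$$

Both $X_\nu$ and $m_W$ are functions of $(c,a)$ that do not involve any solution. By Lemma 1,

$$\int_{\mathcal B}(X_\nu+m_W^2)\le CN^2\big(kV^2\varepsilon^3+V^2\varepsilon\big)+CV^2\big(\varepsilon^2+1/k\big).$$

The right side tends to zero, because $\gamma'>\gamma^*$, $p<1$ and $N=O(\log\phi_\nu)$. By Fatou's lemma, almost every $(c,a)$ has a sequence of windows along which $X_\nu\to0$ and $m_W\to0$.

Fix such a pair and either of the two solutions. Let $R=\max_{0\le j\le N}\sum_{I\in\mathcal D_j}|E_I|$, which is finite. The closed-loop equation gives $|\Delta_I\theta|\le m_I+|E_I|$. Using (7) and the inequality $\min\{1,x+x'\}^2\le2x^2+2x'$ for $x,x'\ge0$, we obtain

$$d_I^2\le C(k\varepsilon m_I)^2+Ck\varepsilon(|E_I|+|I|).$$

Summing over $\mathcal D_j$ yields

$$\delta_j\le Ck\varepsilon\mu_j+C\sqrt{k\varepsilon(R+1)}.$$

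Insert this into Lemma 2 and use the Cauchy–Schwarz inequality:

$$R\le CX_\nu+C\sqrt{X_\nu(R+1)}+C\varepsilon.$$

Hence $R\to0$ along the chosen windows, and so $|\Delta_W\theta|\le m_W+R\to0$. But tracking requires $|\Delta_W\theta|\to b\sin1$, a contradiction.

**Step 4: The case $p=0$.** Now $F$ is only bounded and $Ck$-Lipschitz on $W$, so we decompose it into frequency bands.

Take an even $\psi\in C_c^\infty(\mathbb R)$ with integral one and let $\psi_K(y)=K\psi(Ky)$. With convolution in $y$,

$$F=F*\psi+\sum_{K=2,4,8,\dots}F_K,\qquad F_K=F*(\psi_K-\psi_{K/2}),$$

and the series converges uniformly. The term $F*\psi$ has a bounded Lipschitz constant, so it contributes $O(\varepsilon^2)$ to (8).

The kernel $\psi-\psi_{1/2}$ is the derivative of an odd function in $C_c^\infty$. That function and all its derivatives have zero integral. Therefore $F_K$ satisfies (3), with $k$ replaced by $K$ and $U$ replaced by

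$$U_K=C\min\{1,k/K\}.$$

Let $\mu_{j,K}$ and $\delta_{j,K}$ be the quantities of Section II for $F_K$. By (7),

$$\delta_{j,K}\le C2^{j/2}\min\{1,K\varepsilon2^{-j}\}.$$

Apply Lemma 2 to $z_+$ and $z_-$, with $j=0$ and $N\to\infty$. The two terms $A_W(c+z_\pm(t_W),a)$ differ by at most $C\mu_{0,K}\min\{1,K\varepsilon\}$. Thus the left side of (8) has norm at most

$$\Sigma_\nu=C\varepsilon^2+C\sum_K\sum_{j\ge0}\mu_{j,K}\,2^{j/2}\min\{1,K\varepsilon2^{-j}\}.$$

We have $\sum_j2^{j/2}\min\{1,K\varepsilon2^{-j}\}\le C\sqrt{K\varepsilon}$. Lemma 1 therefore gives

$$\|\Sigma_\nu\|_{L^2(\mathcal B)}\le C\varepsilon^2+C\sum_KU_K\sqrt{K\varepsilon^3+\varepsilon}\le C\sqrt{k\varepsilon^3}+C\sqrt\varepsilon\,\log(2k).$$

Choose $\varepsilon=\varsigma k^{-1/3}$ with a fixed $\varsigma\in(0,1)$. If both errors are $o(\phi^{-2/3})$, then (8) forces $\liminf_\nu\Sigma_\nu\ge b$. By Fatou's lemma, the set of $(c,a)\in\mathcal B$ where this inequality holds has measure at most $C\varsigma^3/b^2$. Letting $\varsigma\to0$ completes the proof. ∎

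## V. Cosine ES Design

For $p\ge1/2$, the cosine waveform is already optimal.

**Theorem 2.** *Let $p>0$, $q=\max\{2,1+3p/2\}$ and $\gamma=\min\{2p,1+p/2\}$. Consider the law in $\mathcal O_p$ given by*

$$\dot\theta=\phi^p\sqrt{\alpha\omega}\sum_{i=1}^ne_i\cos\big(i(\omega\eta+\phi^2y)\big),\qquad\dot\eta=\phi^q, \tag{9}$$

*with $\alpha>(8M+4\gamma\lambda\rho)/(\kappa_1\rho)$. For all sufficiently large $\omega$, every $J\in\mathcal J$ and every $|\tilde\theta(0)|\le\rho_0$, we have $|\tilde\theta(t)|\le\rho\,\phi^{-\gamma}(t)$ for all $t\ge0$.*

For $p\le2/3$, the law (9) is (1) with $\omega_i\propto i$, $k_i=i$ and $\alpha_i\propto1/i$.

*Proof.* We work on the maximal interval on which $|\tilde\theta|\le\rho\phi^{-\gamma}$. The symbols $O(\cdot)$ and $o(1)$ refer to $\omega\to\infty$ with $\alpha$ fixed, uniformly in $t$ and $J$.

**Step 1: Phase dynamics.** Put $V=\phi^p\sqrt{\alpha\omega}$, $k=\phi^2$, $x=\omega\eta+ky$ and $\Phi(x)=(\cos ix)_{i=1}^n$. Then $\dot\theta=V\Phi(x)$ and $\dot x=\Omega(1+u)$, where

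$$\Omega=\omega\phi^q+\frac d{dt}(ky^*),\qquad u=\frac1\Omega\frac d{dt}(kz).$$

For large $\omega$, Assumption 2 gives $\Omega/(\omega\phi^q)\in[1/2,2]$ and $|\dot\Omega|\le C\Omega$.

Let $A=V/\Omega$ and $G=kV^2/\Omega$. Since $\gamma=2+2p-q\le q-p$, we have

$$\tfrac12\alpha\phi^\gamma\le G\le2\alpha\phi^\gamma,\qquad |A|+|\dot A|=o(1)\phi^{-\gamma},\qquad Gg=O(1).$$

Also $\dot z=Vg^T\Phi+\partial_tZ$ and $z+|\partial_tZ|=O(\phi^{-\gamma})$. Hence

$$Vu=Gg^T\Phi+o(1),\qquad u=o(1).$$

**Step 2: State transformation.** Let $\Psi$ and $Q$ be periodic primitives of $\Phi$ and $\Phi\Phi^T-\frac12I$. Multiplying by $1=\dot x/\Omega-u$ gives

$$\dot\theta=\frac d{dt}(A\Psi)-\Phi\Phi^TGg+o(1),$$

$$\big(\Phi\Phi^T-\tfrac12I\big)Gg=\frac d{dt}\Big(\frac{QGg}\Omega\Big)+o(1).$$

The second line uses $|\dot g|\le\kappa_2\sqrt n\,V+M$, which implies $\frac d{dt}(Gg/\Omega)=O(1/\Omega)+O(GA)=o(1)$. Thus $\hat\theta=\tilde\theta-A\Psi+QGg/\Omega$ satisfies

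$$|\hat\theta-\tilde\theta|=o(1)\phi^{-\gamma},\qquad\dot{\hat\theta}=-\tfrac12Gg-\dot\theta^*+o(1).$$

**Step 3: Invariance.** Whenever $\phi^\gamma|\hat\theta|=\rho/2$, Assumption 1 gives

$$\frac d{dt}\big(\phi^\gamma|\hat\theta|\big)\le\phi^\gamma\Big(\frac{\gamma\lambda\rho}2+M-\frac{\alpha\kappa_1\rho}8+o(1)\Big)<0.$$

Initially $|\hat\theta|\le\rho/4+o(1)$. Therefore $\phi^\gamma|\tilde\theta|\le\rho/2+o(1)<\rho$ throughout the maximal interval, which must be $[0,\infty)$. ∎

## VI. Comb ES Design

The exponent $2p$ of Theorem 2 vanishes as $p\to0$. To do better, we concentrate the feedback on thin moving strips of the $(t,y)$-plane, which we call teeth. Each tooth contains approximately every input direction, and hence a descent direction. A tooth that descends slightly faster than $y^*$ therefore pushes the output down with it. Teeth of many slopes run together, and we switch the feedback off whenever two of them would overlap.

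**Theorem 3.** *For every $n\ge1$ and every class $\mathcal J$, the following hold.*

- *For every constant $V>\Lambda$, some law in $\mathcal O_0$ with $|F|\le V$ attains the exponent $2/3$.*
- *For $0<p<1/2$ and $0<\gamma<(2+2p)/3$, some law in $\mathcal O_p$ attains the exponent $\gamma$.*

*Proof.* We divide time into *rounds* and each round into *slots*. The whole schedule is fixed in advance and does not depend on the measurements.

**Step 1: The law in one slot.** Let $\varepsilon_0=\sqrt{\kappa_2/2}\,\rho_0$. By (4), $r(0)\le\varepsilon_0$, and a solution cannot leave the tube while $r\le2\varepsilon_0$.

Take $\vartheta\in(0,1/4)$ and an amplitude $V$ with $\Lambda\le(1-4\vartheta)V$. Choose $\Psi\in C_c^\infty((0,1);\mathbb R^n)$ such that $\Phi=\Psi'$ satisfies $|\Phi|\le1$ and comes within $\vartheta$ of every unit vector. One obtains such a $\Phi$ by concatenating zero-mean bumps directed along a finite $\vartheta$-net of the sphere. Note that $|\Psi|\le1$.

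Given a target $\varepsilon\le\varepsilon_0$ for $r$, set

$$c_1=\frac{\vartheta c_-}{13},\qquad B=6+\frac{4c_+}{c_1},\qquad w=c_1V\varepsilon,\qquad h=\frac{\delta\varepsilon}V,$$

where the constant $\delta>0$ satisfies

$$\delta(\kappa_2+M/\Lambda)\le\vartheta c_-/2. \tag{10}$$

A slot has duration $h$ and local time $\tau\in[0,h]$. It uses the slopes $v_j=v_0+jw$, $0\le j\le N$, and a tooth width $\ell$. We require

$$\sigma:=\frac{N\ell}{wh}\le\frac1{2B}. \tag{11}$$

The off times form the set

$$\mathcal T=\{\tau:\ \operatorname{dist}(i\tau/h,\mathbb Z)<\sigma/N\text{ for some }i\in\{1,\dots,N\}\}.$$

It has measure at most $2\sigma h$, and its complement consists of at most $N^2$ intervals. Define

$$Y_{jl}(\tau)=lwh+v_j\tau+Bw\,\big|\mathcal T\cap[0,\tau]\big|,\qquad l\in\mathbb Z,$$

$$F=V\,\mathbf 1_{\{\tau\notin\mathcal T\}}\sum_{j,l}\Phi\Big(\frac{y-Y_{jl}(\tau)}\ell\Big). \tag{12}$$

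For $\tau\notin\mathcal T$, distinct $Y_{jl}$ are at least $wh\sigma/N=\ell$ apart. The terms of (12) therefore have disjoint supports. Consequently $|F|\le V$, and $F=\partial_yH$ with

$$|\partial_y^jH|\le CV\ell^{1-j},\qquad j=0,1,2,3. \tag{13}$$

In Steps 2 and 3, suppose that throughout the slot $r\le2\varepsilon$ and $|\dot y^*-s|\le w$ for some constant $s$. Then

$$|\dot z|\le(V+\Lambda)|g|\le4c_+V\varepsilon=(B-6)w. \tag{14}$$

**Step 2: A resonant slot.** Suppose that $[v_0,v_N]\supset[s-5w,s-4w]$ and that $r\ge\varepsilon/2$ at $\tau=0$. We claim

$$z(h)\le z(0)-wh. \tag{15}$$

Choose $j$ with $v_j\in[s-5w,s-4w]$, so that $3w\le\dot y^*-v_j\le6w$. Let $g_0$ be the gradient at $\tau=0$. By (4) and (10), $|g_0|\ge c_-\varepsilon/2$ and

$$|g-g_0|\le(\kappa_2V+M)h\le\vartheta|g_0|.$$

Choose $x_0\in(0,1)$ such that $\Phi(x_0)$ is within $\vartheta$ of $-g_0/|g_0|$. Then choose $l$ so that the curve $\Gamma=Y_{jl}+x_0\ell$ satisfies $0<\Gamma(0)-y(0)\le wh$.

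At off times, (14) gives

$$\dot y-\dot\Gamma\le6w+(B-6)w-Bw=0.$$

At any other time with $y=\Gamma$, we have $F=V\Phi(x_0)$, and so

$$\dot y-\dot\Gamma\le6w+V|g_0|\big(-1+2\vartheta+(1-4\vartheta)(1+\vartheta)\big)\le6w-\vartheta V|g_0|<0.$$

Thus $y$ never reaches $\Gamma$. Using (11), we conclude that

$$z(h)-z(0)\le wh+v_jh+2\sigma Bwh-(v_j+3w)h\le-wh.$$

**Step 3: A distant slot.** Suppose that $\operatorname{dist}(s,[v_0,v_N])\ge D_0>0$. Put $x_{jl}=(y-Y_{jl})/\ell$. Outside $\mathcal T$ we have $\ell\dot x_{jl}=(s-v_j)+(\dot y-s)$, whence

$$\Phi(x_{jl})=\frac{\ell\frac d{d\tau}\Psi(x_{jl})-(\dot y-s)\Phi(x_{jl})}{s-v_j}.$$

By (14), $|\dot y-s|\le Bw$. Sum over the disjoint teeth and integrate over the at most $N^2$ intervals on which the feedback is on. This gives

$$|\theta(h)-\theta(0)|\le\frac{V(2\ell N^2+Bwh)}{D_0}=\delta\varepsilon\,\frac{w(2\sigma N+B)}{D_0}. \tag{16}$$

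**Step 4: The target envelope.** For an exponent $\gamma$ and a constant $c_2>0$ specified below, let

$$\varepsilon(t)=\max\{\varepsilon_0-c_2t,\ c_3\phi^{-\gamma}(t)\},\qquad c_3=\min\{\varepsilon_0,\ c_2/(\gamma\lambda)\}.$$

This function is nonincreasing, $c_2$-Lipschitz, and bounded above and below by constant multiples of $\phi^{-\gamma}$.

In the round that starts at $t_i$, we use

$$\varepsilon=\varepsilon(t_i),\qquad\ell=c_4\phi^{-2}(t_i),$$

where the constant $c_4>0$ is chosen last. The analysis takes $s=\dot y^*(t_i)$. The rounds below have lengths that are bounded above, and bounded below on compact time intervals. They therefore cover $[0,\infty)$, and (13) places the law in $\mathcal O_p$.

By (4), it remains to show that $r(t_i)\le\varepsilon(t_i)$ implies both $r\le2\varepsilon(t_i)$ during the round and $r(t_{i+1})\le\varepsilon(t_{i+1})$.

**Step 5: Bounded update rate.** Take $\gamma=2/3$ and $\vartheta=(1-\Lambda/V)/4$. Choose $\delta$ to satisfy (10), $M\delta\le c_1V^2$ and $L\delta(1+1/V)\le1/4$. Set $c_2=\min\{c_1V/2,\ V/(4\delta)\}$.

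Each round is a single slot, with $v_0=-M-5w$ and $N=\lceil2M/w\rceil+5$. Its slopes cover $[s-5w,s-4w]$, and $|\dot y^*-s|\le Mh\le w$. Moreover $\sigma\le C\ell\varepsilon^{-3}\le Cc_4$, so (11) holds for small $c_4$.

By (5), $r$ rises by at most $\varepsilon/4$ during the slot. If $r(t_i)<\varepsilon/2$, then $r(t_{i+1})\le3\varepsilon/4$. Otherwise (15) gives

$$r(t_{i+1})\le\sqrt{\varepsilon^2-wh}\le\varepsilon-c_1Vh/2.$$

In both cases $r(t_{i+1})\le\varepsilon-c_2h\le\varepsilon(t_{i+1})$. This proves the first claim.

**Step 6: Growing update rate.** For $0<p<1/2$, each slot covers only some of the slopes. Take $\vartheta=1/8$, $c_2=1$ and

$$K=1+\lceil4(5L+1)/c_1\rceil.$$

Choose $\delta\le1/(14L+2)$ satisfying (10). In the round that starts at $t_i$, set

$$V=V_0\phi^p(t_i),\qquad V_0=\max\{2\Lambda,\ 2K+4,\ M\delta/c_1\},$$

$$N_1=\Big\lceil\frac{4M}{Vw}+4B(1+\ln V)\Big\rceil,\qquad N=KN_1,\qquad D=N_1w.$$

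Run one slot with $v_0=mD$ for each integer $m\in[-M/D-K-1,\ M/D]$. There are at most $2M/D+K+2\le V$ slots. The round thus lasts at most $\delta\varepsilon$, and $|\dot y^*-s|\le M\delta\varepsilon\le w$ throughout.

With $\phi=\phi(t_i)$, we have

$$\sigma\le Cc_4\big(\phi^{3\gamma-2p-2}+\phi^{2\gamma-2}(1+\ln V)\big).$$

Both exponents are negative. For small $c_4$, every round therefore satisfies (11) and $8\sigma K(1+\ln V)\le1$.

Let $m_0=\lfloor s/D\rfloor$. The slots are of three kinds.

- The $K-1$ slots with $m_0-K<m<m_0$ cover $[s-5w,s-4w]$. If such a slot starts with $r\ge\varepsilon/2$, then (15) lowers $r$ by at least $wh/(4\varepsilon)=c_1\delta\varepsilon/4$. Otherwise (5) shows that it ends with $r\le\varepsilon/2+2L\delta\varepsilon$.
- At most three slots have $m\in\{m_0-K,m_0,m_0+1\}$. Each moves $\theta$ by at most $Vh=\delta\varepsilon$.
- Every other slot satisfies Step 3 with $D_0=dD$ for an integer $1\le d\le V$, and each $d$ occurs at most twice. By (16), their displacements sum to at most
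$$2(1+\ln V)\,\delta\varepsilon\,(2\sigma K+B/N_1)\le\delta\varepsilon.$$

By (5), slots of the last two kinds raise $r$ by at most $5L\delta\varepsilon$ in total. By induction over the slots, each one starts with $r\le(1+5L\delta)\varepsilon$. Within a slot, $r$ rises by at most $2L\delta\varepsilon$. Hence $r\le2\varepsilon$ throughout, which justifies each use of Steps 2 and 3.

If all slots of the first kind start with $r\ge\varepsilon/2$, then

$$r(t_{i+1})\le\varepsilon+5L\delta\varepsilon-(K-1)c_1\delta\varepsilon/4\le(1-\delta)\varepsilon.$$

Otherwise, counting from the last one that starts below $\varepsilon/2$,

$$r(t_{i+1})\le\varepsilon/2+7L\delta\varepsilon\le(1-\delta)\varepsilon.$$

Finally $\varepsilon(t_{i+1})\ge(1-\delta)\varepsilon$, because $c_2=1$ and the round lasts at most $\delta\varepsilon$. This proves the second claim. ∎

**Remark 2.** The speed condition in the first claim cannot be lowered in general. The costs (6) have $\Lambda=b$, and no input whose speed is bounded by a constant $V<b$ tracks their optima perfectly.

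## VII. Example

The example in [1] is a translating quadratic with

$$\theta^*(t)=(-1+0.2\sin0.7t,\ \ 1+0.3\cos0.8t),\qquad y^*(t)=0.2\sin0.5t.$$

It is run with $p=0.51$ and $\phi=e^{0.1t}$, so the output gain is $e^{0.2t}$. This cost belongs to a class $\mathcal J$ with $\kappa_1=\kappa_2=2$ and $\Lambda=0.28$. The following statements about this class are consequences of the theorems, not simulations.

- With the same growth of update rate and gain, the optimal error rate in $\mathcal O_{0.51}$ is $e^{-0.102t}$.
- With $p=1$, the optimal rate in $\mathcal L_1$ is $e^{-0.15t}$.
- With any constant bound on the update rate above $0.28$, the optimal rate in $\mathcal L_0$ is $e^{-t/15}$.

Recovering the rate $e^{-0.1t}$ at a bounded update rate is possible with a gain of order $e^{0.3t}$, and impossible with a gain of smaller exponential growth rate.

## VIII. Conclusion

Theorems 1–3 identify (2) as the supremal tracking exponent of the laws in $\mathcal O_p$ under Assumptions 1 and 2. The threshold $p=1/2$ of [1] is the point at which the cosine design meets the comb design, and below it the rate $1/\phi$ is out of reach. With a bounded update rate, the optimal error is of the order of the inverse cube root of the gain, even among merely Lipschitz memoryless laws.

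We have not decided whether $\gamma^*$ itself is attained for $0<p<1/2$, or whether the lower bound extends to all of $\mathcal L_p$ for $0<p<2/3$. The lower bound does not cover laws with internal states, such as the high-pass filtered designs in [2]. The designs assume exact measurements, and we have not optimized their constants.

## Appendix

### A. Proof of Lemma 1

Let $u(t,\cdot)$ be $C^1$ and supported in a fixed interval, with $u$ and $\partial_yu$ bounded. Set

$$P(c,a)=\int_I\partial_yu(t,c+a\sin t)\,dt.$$

Its Fourier transform in $c$ is

$$\hat P(\xi,a)=\mathrm i\xi\int_I\hat u(t,\xi)\,e^{\mathrm i\xi a\sin t}\,dt.$$

On $W$ we have $\cos t\ge1/2$, so we may use $\sin t$ as the integration variable. Plancherel's theorem in $a$ gives

$$\int_{\mathbb R}|\hat P(\xi,a)|^2\,da=2\pi|\xi|\int_I\frac{|\hat u(t,\xi)|^2}{\cos t}\,dt.$$

Integrating in $\xi$ and using the Cauchy–Schwarz inequality,

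$$\|P\|_{L^2(\mathbb R^2)}^2\le4\pi\int_I\|u(t,\cdot)\|_{L^2}\,\|\partial_yu(t,\cdot)\|_{L^2}\,dt. \tag{17}$$

Let $\mathcal B'=\mathcal B+([0,2]\times\{0\})$. Choose a smooth cutoff $\chi(y)$ that equals one near all values $c+a\sin t$ with $(c,a)\in\mathcal B'$. Applying (17) to $u=\chi\,\partial_y^jH$ and using (3), we get

$$\|\partial_c^jA_I\|_{L^2(\mathcal B')}^2\le CU^2k^{2j-1}|I|,\qquad j=0,1,2. \tag{18}$$

On an interval of length at least $1/k$, every $C^1$ function $v$ satisfies

$$\sup|v|^2\le2k\int\big(|v|^2+k^{-2}|v'|^2\big).$$

Apply this to $A_I(\cdot,a)$ and to $k^{-1}\partial_cA_I(\cdot,a)$ on $[c,c+\bar z+1/k]$. Integrating over $\mathcal B$ and using (18) yields

$$\|m_I\|_{L^2(\mathcal B)}^2\le CU^2(\bar z+1/k)|I|.$$

Summing over $I\in\mathcal D_j$ proves the lemma. ∎

### B. Proof of Lemma 2

Let $I^-$ and $I^+$ be the left and right halves of $I$. Then

$$E_I-E_{I^-}-E_{I^+}=A_{I^+}\big(c+z(t_{I^+}),a\big)-A_{I^+}\big(c+z(t_I),a\big).$$

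The right side has norm at most $2m_{I^+}$, and also at most $km_{I^+}|\Delta_{I^-}z|$. It is therefore at most $2m_{I^+}d_{I^-}$. By the Cauchy–Schwarz inequality,

$$\sum_{I\in\mathcal D_j}|E_I|\le\sum_{I\in\mathcal D_{j+1}}|E_I|+2\mu_{j+1}\delta_{j+1}.$$

Iterate up to level $N$, where (3) gives $|E_I|\le Uk\operatorname{Lip}(z)|I|^2$. ∎
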